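# Consistency of Joint Maximum Likelihood in Item Response Models through Normalized Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 2PL and 3PL (two- and three-parameter logistic) models are standard latent-factor models for binary test responses. The classical way to fit them is JML (Joint Maximum Likelihood), which optimizes over all persons and items at once. An old conjecture holds that JML is consistent when the numbers of persons and items both grow. This work proves the conjecture for both models, in every fixed dimension, with no bounds imposed on the fitted parameters. With high probability the global maximizer exists, and it recovers every parameter at the optimal uniform rate. Under mild further conditions it is unique and asymptotically normal. The proof bounds the NML (Normalized Maximum Likelihood) complexity of the model by reducing it to that of finitely many regressions.

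## 1 Introduction

### 1.1 The Problem of Joint Estimation

Let $X$ be an $n\times m$ binary matrix recording whether person $i$ answered item $j$ correctly. Person $i$ has an ability $W_i\in\mathbb R^k$. Item $j$ has parameters $V_j=(a_j,d_j,c_j)\in\mathbb R^k\times\mathbb R\times[0,1]$: a slope, an intercept, and a guessing probability. In the 3PL model [2], the entries are independent, and $X_{ij}=1$ with probability $p(W_i,V_j)$, where

$$p(w,v)=c+(1-c)\,\sigma(a\cdot w+d),\qquad \sigma(z)=\frac1{1+e^{-z}}.$$

The 2PL model fixes $c=0$. An invertible affine map of the abilities can be absorbed into the slopes and intercepts. We call this a *rescaling*; it changes no probability.

JML [2, 14] maximizes the likelihood over all $(W,V)$. For fixed $m$ it suffers from the incidental-parameter problem [16]. Haberman [12] proved consistency, as $n$ and $m$ both grow, for the Rasch model ($k=1$, $a_j=1$, $c_j=0$), whose log-likelihood is concave. For the 2PL and 3PL, consistency was conjectured and supported by simulations (see [19] and [13, Chapter 7]).

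The difficulty is that the log-likelihood is no longer concave, and the parameter space is unbounded. For example, one slope can tend to infinity while the abilities are arranged to fit that item perfectly.

### 1.2 NML and Parametric Complexity

**Definition 1.** For a family $\mathcal F$ of distributions on a finite set, let $S(\mathcal F)=\sum_x\sup_{f\in\mathcal F}f(x)$. The NML distribution is $\sup_f f(x)/S(\mathcal F)$, and $\ln S(\mathcal F)$ is the *parametric complexity* [17].

We use two properties. First, a maximum of nonnegative terms lies between any one of them and their sum. So for a finite set $\mathcal B$,

$$\max_{b\in\mathcal B}S(\mathcal F_b)\le S\Big(\bigcup_{b\in\mathcal B}\mathcal F_b\Big)\le\sum_{b\in\mathcal B}S(\mathcal F_b).\tag{1}$$

Tavory [20] applied (1) to quantized loadings matrices, thereby reducing the NML of PCA to that of linear regression. That reduction is our starting point.

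Second, passing a family through a fixed channel $K$ cannot increase $S$, because

$$\sum_y\sup_f\sum_x f(x)K(y\mid x)\le\sum_x\sup_f f(x).\tag{2}$$

### 1.3 Main Contribution: Applying NML to Joint Estimation

We follow a sequence of problems in which $n,m\to\infty$, with $k$ fixed and known.

**Assumption 1.** The true parameters $W_i^*$ and $V_j^*$ lie in fixed compact sets $\mathcal W$ and $\mathcal V$, with $c<1$ on $\mathcal V$. Their empirical distributions converge weakly to $\mu$ and $\nu$. Let $\nu_a$ be the law of the slope under $\nu$.

- In the 2PL, the support of $\mu$ lies in no affine hyperplane, and the support of $\nu_a$ spans $\mathbb R^k$.
- In the 3PL, $a\ne0$ on $\mathcal V$, and $\mu$ and $\nu_a$ have densities, each positive on some ball.

The assumption restricts only the truth, not the estimator. Some variety in the slopes is needed, since the 3PL with equal slopes is not identified [15]. Put

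$$N=\max(n,m),\qquad \epsilon=\sqrt{\frac{\ln N}{\min(n,m)}}.$$

**Theorem 1.** Under Assumption 1, there are constants $\epsilon_0,C>0$ such that the following holds with probability at least $1-3/N^2$, for all large $n,m$ with $\epsilon\le\epsilon_0$. The likelihood attains its supremum over the whole parameter space, and every maximizer has a rescaling $(\hat W,\hat V)$ with

$$\max_i\|\hat W_i-W_i^*\|+\max_j\|\hat V_j-V_j^*\|\le C\epsilon .$$

In particular, every response probability is estimated within $C\epsilon$. Neither this rate, nor the condition $\epsilon\to0$ for uniform consistency, can be improved.

**Theorem 2.** Under Assumption 1, there is a constant $C$ with the following property. For all large $n,m$ and any estimator, one row of $W^*$ or $V^*$ can be moved by at most $1$ so that, with probability at least $1/2$, some response probability is estimated with error at least $\min(1,\epsilon)/C$.

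Finally, the standard errors that treat the other side as known are valid. Let $mD_i$ be the Fisher information for $W_i$ when $V^*$ is known, and $nD_j$ that for $V_j$ when $W^*$ is known.

**Theorem 3.** Suppose that Assumption 1 holds, that $\epsilon\to0$, and, in the 3PL, that $c>0$ on $\mathcal V$. With probability tending to one, the maximizer is unique up to rescaling. Fix its scale so that the least-squares affine regression of $\hat W_i$ on $W_i^*$ is the identity. Then for each $i$ and $j$,

$$(mD_i)^{1/2}(\hat W_i-W_i^*)\Rightarrow\mathcal N(0,I)\quad\text{if }\sqrt m\,\epsilon^2\to0,$$

$$(nD_j)^{1/2}(\hat V_j-V_j^*)\Rightarrow\mathcal N(0,I)\quad\text{if }\sqrt n\,\epsilon^2\to0.$$

### 1.4 Outline

Notation and related work complete this section. Section 2 bounds the parametric complexity by eliminating the item parameters. Section 3 uses the bound to prove Theorem 1. Section 4 proves Theorems 2 and 3, and Section 5 concludes. The Appendix proves two deterministic lemmas.

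### 1.5 Definitions and Notations

The index $i$ always denotes a person, and $j$ an item. The letter $C$ denotes positive constants, possibly different at each occurrence, that depend only on the objects in Assumption 1. We write $p_{ij}^*=p(W_i^*,V_j^*)$; these numbers are bounded away from $0$ and $1$. We also write $\psi(x)=\min(1,\|x\|^2)$.

For $q\in[0,1]$, let $r_{ij}(q)$ equal $q/p_{ij}^*$ if $X_{ij}=1$, and $(1-q)/(1-p_{ij}^*)$ otherwise. Define

$$g_{ij}(q)=\ln r_{ij}(q),\qquad h_{ij}(q)=2\ln\frac{1+r_{ij}(q)}2-\frac{(q-p_{ij}^*)^2}5 .$$

We abbreviate $g_{ij}(p(w,v))$ to $g_{ij}(w,v)$, and likewise for $h$. JML maximizes $G(W,V)=\sum_{i,j}g_{ij}(W_i,V_j)$, which is zero at the truth.

### 1.6 Related Work

The closest results concern constrained estimators. Chen, Li and Zhang [7] prove average consistency for the multidimensional 2PL when the parameters are confined to a ball that contains the truth. Wang [23] obtains rates and limit laws for generalized factor models over a bounded parameter set. Chen and Li [6] obtain entrywise consistency by refining an initial estimate. Douglas [8] proves joint consistency for a different, nonparametric estimator. We know of no earlier consistency theorem for the unrestricted 2PL maximizer, or for 3PL JML with or without constraints.

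Wu [24] shows that the one-dimensional 3PL is identified up to rescaling. We need a quantitative version, which must also cover fitted parameters near infinity.

Chardon, Pathak and Zhivotovskiy [5] bound $S$ for logistic regression with a fixed design, and use it as an exponential moment of the log-likelihood ratio. Grünwald and Mehta [11] derive risk bounds from NML complexities. Averaging a candidate with the truth is a standard device [9]. Counting configurations by the signs of polynomials follows [10], and was applied to low-rank matrices in [18].

## 2 NML Bounds via Elimination of the Item Parameters

Once either side is fixed, the model splits into independent regressions.

**Lemma 1.** For any fixed $V$, the laws of one row, as $w$ varies, have $S\le(m+1)^k$. For any fixed $W$, the laws of one column, as $v$ varies, have $S\le(n+1)^{k+2}$.

*Proof.* Draw independent logistic variables $Z_j$ and uniform variables $U_j$ on $(0,1)$. Set $x_j(w)=1$ exactly when $U_j\le c_j$ or $Z_j\le a_j\cdot w+d_j$. Then $x(w)$ has the law of a row with ability $w$, so

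$$S\le\sum_x\Pr\big(x(w)=x\text{ for some }w\big)=\mathbb E\,\big|\{x(w):w\in\mathbb R^k\}\big|.$$

Any $m$ half-spaces split $\mathbb R^k$ into at most $\sum_{l\le k}\binom ml\le(m+1)^k$ classes, which gives the first bound. For a column, there are $n$ half-spaces in $(a,d)\in\mathbb R^{k+1}$, and $c$ has $n+1$ possible positions among the uniform variables. ∎

The item parameters are unbounded, so the uniform grid of [20] is unavailable. Appendix A.1 quantizes them by combinatorial type instead, giving the following lemma. Here $C_k$ depends only on $k$.

**Lemma 2.** For each integer $L\ge2$, there is a set $\mathcal B$ of item matrices, with $\ln|\mathcal B|\le C_k\,m\ln(mL)$, such that every $V$ has a representative $V'\in\mathcal B$ with this property: for each $w$ there is a $w'$ with $\max_j|p(w,V_j)-p(w',V_j')|\le2/L$.

**Theorem 4.** For $n\ge2$ and $m\ge k$, the full 2PL and 3PL models both satisfy

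$$kn\ln\frac{\lfloor m/k\rfloor}2\le\ln S\le kn\ln(m+1)+C_k\,m\ln(nm).$$

*Proof.* Take $L=nm$. If $|p-p'|\le2/L$, put $\tilde p=(p'+2/L)/(1+4/L)$. Then

$$p\le(1+4/L)\tilde p,\qquad 1-p\le(1+4/L)(1-\tilde p).$$

Moreover, $\tilde p$ arises from $p'$ by flipping the bit with a fixed probability. Let $\mathcal F_{V'}$ be the model with items fixed at $V'$, and $\tilde{\mathcal F}_{V'}$ its flipped version. Then

$$S\overset{(a)}\le e^4\sum_{V'\in\mathcal B}S(\tilde{\mathcal F}_{V'})\overset{(b)}\le e^4\sum_{V'\in\mathcal B}S(\mathcal F_{V'})\overset{(c)}\le e^4|\mathcal B|(m+1)^{kn},$$

where (a) follows from Lemma 2 and (1), (b) from (2), and (c) from Lemma 1, as the rows are now optimized separately.

For the lower bound, first let $k=1$, $a_j=R^j$, and $d_j=c_j=0$. At $w=R^{-t-1/2}$, as $R\to\infty$, the first $t$ responses become fair coins and the others become ones. Each of the $2^{t-1}$ rows whose last zero is at position $t$ then has limiting probability $2^{-t}$. Summing over $t$ gives $m/2$. For general $k$, give each coordinate $\lfloor m/k\rfloor$ such items, give the remaining items slope zero, and multiply over coordinates and persons. ∎

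We next turn these bounds into inequalities for the likelihood. Since $2\ln\frac{1+r}2=\ln r+2\ln\cosh(\frac12\ln r)$, since $|g_{ij}(q)|\ge|q-p_{ij}^*|$, and since $\ln\cosh(x/2)\ge x^2/10$ on $[0,1]$, we have

$$g_{ij}\le h_{ij}.\tag{3}$$

Unlike $g_{ij}$, the function $h_{ij}$ is bounded and Lipschitz on all of $[0,1]$, uniformly in $i$ and $j$.

**Lemma 3.** With probability at least $1-3/N^2$, the following hold for all $W,V,w,v,i,j$:

$$\sum_{i,j}h_{ij}(W_i,V_j)\le CN\ln N-\frac15\sum_{i,j}\big(p(W_i,V_j)-p_{ij}^*\big)^2,\tag{4}$$

$$\sum_jh_{ij}(w,V_j^*)\le C\ln N-\frac15\sum_j\big(p(w,V_j^*)-p_{ij}^*\big)^2,\tag{5}$$

$$\sum_ih_{ij}(W_i^*,v)\le C\ln N-\frac15\sum_i\big(p(W_i^*,v)-p_{ij}^*\big)^2.\tag{6}$$

*Proof.* Consider the channel that independently replaces each entry, with probability $1/2$, by a fresh draw from its true law. Let $\bar f$ be the image of a candidate law $f$, and $f^*$ the true law. Then $\prod\frac{1+r_{ij}}2=\bar f(X)/f^*(X)$. By (2),

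$$\mathbb E\sup_f\frac{\bar f(X)}{f^*(X)}=\sum_x\sup_f\bar f(x)\le S.$$

By Markov's inequality, the supremum exceeds $SN^3$ with probability at most $N^{-3}$. Apply this to the whole matrix using Theorem 4, and to each row and column using Lemma 1. There are at most $3N$ such events. ∎

## 3 Reducing Joint Estimation to Regression

Throughout this section we work on the event of Lemma 3, and the argument is deterministic. Appendix A.2 shows that probabilities control parameters in the following sense.

**Lemma 4.** There is a constant $C_0$ such that, for all large $n,m$:

1. For all $i$ and $w$, $\ \psi(w-W_i^*)\le\frac{C_0}m\sum_j(p(w,V_j^*)-p_{ij}^*)^2$.
2. For all $j$ and $v$, $\ \psi(v-V_j^*)\le\frac{C_0}n\sum_i(p(W_i^*,v)-p_{ij}^*)^2$.
3. Every $(W,V)$ has a rescaling for which
$$\frac1n\sum_i\psi(W_i-W_i^*)+\frac1m\sum_j\psi(V_j-V_j^*)\le\frac{C_0}{nm}\sum_{i,j}\big(p(W_i,V_j)-p_{ij}^*\big)^2.$$

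Note that $N\ln N=nm\epsilon^2$. By (3), (4) and part 3, any $(W,V)$ with $G\ge0$ therefore has a rescaling for which

$$\frac1n\sum_i\psi(W_i-W_i^*)+\frac1m\sum_j\psi(V_j-V_j^*)\le C\epsilon^2.\tag{7}$$

Call such a rescaled point *aligned*. Inequality (7) still allows a few persons and items to be arbitrarily far from the truth. We show that each of them loses likelihood.

Put $\rho=(1-\max_{\mathcal V}c)/2$ and $\delta=\sqrt\epsilon$, with $\epsilon_0$ small enough that $\delta<\rho$. Call a person or item *accurate* if it is within $\delta$ of its true value, and *outlying* if it is farther than $\rho$. By (7), the inaccurate fraction on each side is at most $C\delta$.

The points with no outlying person or item form a compact convex set $\mathcal K$. On $\mathcal K$ the probabilities are bounded away from $0$ and $1$, so the $g_{ij}$ and their derivatives up to order three are uniformly bounded.

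**Lemma 5.** Let $\gamma=\rho^2/(10C_0)$. If $\epsilon_0$ is small enough and $n,m$ are large, then every aligned point satisfies

$$\sum_{j\text{ accurate}}g_{ij}(W_i,V_j)\le-\gamma m\quad\text{for each outlying }i,$$

$$\sum_{i\text{ accurate}}g_{ij}(W_i,V_j)\le-\gamma n\quad\text{for each outlying }j.$$

*Proof.* Fix $i$, and define

$$\phi(w)=\sum_{j\text{ accurate}}g_{ij}(w,V_j),\qquad\Delta(w)=\frac1m\sum_{j\text{ accurate}}\big|p(w,V_j)-p(w,V_j^*)\big|.$$

For $\|w-W_i^*\|\ge\rho$,

$$\phi(w)\overset{(a)}\le\sum_jh_{ij}(w,V_j^*)+Cm\big(\delta+\Delta(w)\big)\overset{(b)}\le-2\gamma m+Cm\big(\delta+\Delta(w)\big),\tag{8}$$

where (a) follows from (3) and from $h_{ij}$ being bounded and Lipschitz, and (b) follows from (5), Lemma 4, and $\ln N\le\delta m$.

For an accurate item, the predictors $a_j\cdot w+d_j$ and $a_j^*\cdot w+d_j^*$ differ by at most $\delta(1+\|w\|)$. If $\|w\|\le\delta^{-1/2}$, then $\Delta(w)\le C\sqrt\delta$, and (8) gives $\phi(w)\le-\gamma m$. Larger $w$ are treated separately in the two models.

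In the 2PL, $\phi$ is concave. It is at least $-C\delta m>-\gamma m$ at $W_i^*$, and at most $-\gamma m$ on the sphere of radius $\rho$ around $W_i^*$. It is therefore at most $-\gamma m$ outside the sphere.

In the 3PL, let $\|w\|>\delta^{-1/2}$. If $|a_j^*\cdot w|\ge\delta^{1/4}\|w\|$, the two predictors have the same sign and magnitude at least $\delta^{-1/4}/2$. The two probabilities then differ by at most $\delta+\exp(-\delta^{-1/4}/2)$. The remaining true slopes lie in a slab of half-width $\delta^{1/4}$.

For any $\tau>0$, all sufficiently thin slabs contain at most $\tau m$ true slopes once $m$ is large. Otherwise, a subsequence of slabs would converge to a hyperplane of positive $\nu_a$-mass. Hence $\sup_w\Delta(w)$ can be made as small as we wish, and (8) again suffices.

For an item $v=(a,d,c)$, use (6) in place of (5). For accurate persons the two predictors differ by at most $\delta\|a\|$, which handles $\|a\|\le\delta^{-1/2}$. In the 2PL, concavity in $(a,d)$ completes the argument. In the 3PL, the exceptional persons lie in the slab $|a\cdot W_i^*+d|<\delta^{1/4}\|a\|$, and $\mu$ gives no mass to hyperplanes. ∎

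We now prove Theorem 1.

*Proof.* Take an aligned point with $n_0$ outlying persons and $m_0$ outlying items, and put $T=n_0m+m_0n$. Reset all of them to their true values simultaneously. The resulting point is in $\mathcal K$. The affected entries are of two kinds.

- Entries pairing an outlier with an accurate partner. By Lemma 5, they contributed at most $-\gamma T$ before the reset. Afterwards they contribute at least $-C\delta T$.
- Entries pairing an outlier with an inaccurate partner. There are at most $C\delta T$ of them. Each contributed at most $C$ before, by (3), and contributes at least $-C$ afterwards.

The reset thus increases $G$ by at least $(\gamma-C\delta)T$, which is positive unless $T=0$. It follows that the supremum of $G$ equals its maximum over $\mathcal K$, and that every maximizer, once aligned, lies in $\mathcal K$.

Let $(\hat W,\hat V)$ be an aligned maximizer, and $x=\|\hat W_i-W_i^*\|\le\rho$. Then

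$$\begin{aligned}0&\overset{(a)}\le\sum_j\big[g_{ij}(\hat W_i,\hat V_j)-g_{ij}(W_i^*,\hat V_j)\big]\\&\overset{(b)}\le\sum_jg_{ij}(\hat W_i,V_j^*)+Cx\sum_j\|\hat V_j-V_j^*\|\\&\overset{(c)}\le Cm\epsilon^2-\frac{mx^2}{5C_0}+Cm\epsilon x,\end{aligned}$$

where (a) follows from optimality, (b) from the bound on mixed second derivatives, and (c) from (3), (5), Lemma 4, and (7). Hence $x\le C\epsilon$. Exchanging persons and items, and using (6), bounds $\|\hat V_j-V_j^*\|$ in the same way. ∎

## 4 Optimality, Uniqueness, and Normality

*Proof of Theorem 2.* Suppose $n\ge m$, and let $t=\tau\min(1,\epsilon)$ for a small constant $\tau$. Under hypothesis $i$, shift the first coordinate of $W_i^*$ by $t$. Any two of these $n$ hypotheses have Kullback–Leibler divergence at most $Cmt^2\le C\tau^2\ln n$. By Lemma 4, their probabilities differ by at least $t/C$ in some entry. Fano's inequality gives the claim. If $m>n$, shift the intercepts $d_j^*$ instead. ∎

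*Proof of Theorem 3.* Let $x$ denote a displacement from the truth, with person blocks $x_i$ and item blocks $x_j$. We use the inner product with norm

$$|x|^2=\frac1n\sum_i\|x_i\|^2+\frac1m\sum_j\|x_j\|^2,$$

and write $|x|_\infty$ for the largest block norm. In this inner product, let $s$ be the gradient of $G/(nm)$ at the truth, let $-H(x)$ be its Hessian at displacement $x$, and let $F=\mathbb EH(0)$.

The scale condition says that $x$ lies in the subspace

$$\mathcal S=\Big\{x:\sum_ix_i\,(1,W_i^{*T})=0\Big\}.$$

For a maximizer as in Theorem 1, the regression of $\hat W_i$ on $W_i^*$ is within $C\epsilon$ of the identity. Rescaling by its inverse gives a displacement $\hat x\in\mathcal S$ with $|\hat x|_\infty\le C\epsilon$.

*Curvature.* Fix $n,m$ and $x\in\mathcal S$. Apply part 3 of Lemma 4 to the displacement $tx$, and let $t\to0$. The rescalings are within $O(t)$ of the identity. Along a subsequence we obtain $|x+z|^2\le C\langle x,Fx\rangle$, where $z$ is an infinitesimal rescaling.

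The person part of $z$ is an affine function of $W_i^*$, so it is orthogonal to the person part of $x$. Its norm also bounds $|z|$ up to a constant, since $\mu$ has nonsingular covariance. Thus $|z|\le C|x+z|$, and

$$\langle x,Fx\rangle\ge|x|^2/C\qquad(x\in\mathcal S).\tag{9}$$

Similarly, parts 1 and 2 give $D_i,D_j\succeq I/C$.

*Uniqueness.* With probability tending to one, all diagonal blocks of $H(0)-F$ have norm at most $C\epsilon$, by Hoeffding's inequality. The off-diagonal part consists of finitely many $n\times m$ matrices with independent, centered, bounded entries, normalized by $\sqrt{nm}$. Such a matrix has spectral norm at most $C\sqrt N$ with probability at least $1-2e^{-N}$ [21, Theorem 4.4.5]. Therefore $\|H(0)-F\|\le C\epsilon$ with probability tending to one.

Also $\|H(x)-H(0)\|\le C|x|_\infty$. By (9), $G$ is strictly concave on $\{x\in\mathcal S:|x|_\infty\le C\epsilon\}$, which proves uniqueness.

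*Expansion.* The maximizer is interior to the parameter space, so Taylor's theorem gives

$$s=H(0)\hat x+r,\qquad|r|_\infty\le C\epsilon^2.\tag{10}$$

Let $Q$ be the orthogonal projection onto $\mathcal S$, followed by the inverse of the compression of $F$ to $\mathcal S$. It is deterministic, and $\|Q\|\le C$ by (9). From (10), $|\hat x-Qs|\le C\epsilon^2$. Block $i$ of (10) now reads

$$D_i\hat x_i=s_i-\frac1m\sum_jH_{ij}(Qs)_j+O_P(\epsilon^2),\tag{11}$$

where $H_{ij}=-\nabla_w\nabla_vg_{ij}(W_i^*,V_j^*)$ is bounded and depends on the data only through $X_{ij}$.

Write $s=s'+s''$, where $s''$ is the contribution of row $i$ of $X$. Then

$$\mathbb E|s''|^2\le C\Big(\frac1{nm}+\frac1{n^2}\Big)\le C\epsilon^4,$$

so $s''$ contributes $O_P(\epsilon^2)$ to the sum in (11).

Conditional on row $i$, each coordinate of the contribution of $s'$ has the form $\langle u,s'\rangle$, for a fixed $u$ with $|u|\le C$. This is a sum of independent centered terms, with variance at most $C|u|^2/(nm)\le C\epsilon^4$.

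Hence $\hat x_i=D_i^{-1}s_i+O_P(\epsilon^2)$. The vector $s_i$ is an average of $m$ independent, centered, bounded terms, and has covariance $D_i/m$. Lindeberg's theorem gives the limit law. The argument for items is the same, with column $j$ in place of row $i$. ∎

## 5 Conclusions and Future Work

Eliminating the item parameters bounds the parametric complexity of the 2PL and 3PL over their entire parameter spaces. This bound makes most fitted persons and items accurate, and the regression bounds then control all the others. Unrestricted JML is therefore consistent at the optimal uniform rate.

The results concern the global maximizer, and do not show that a particular algorithm finds it. Sparse response matrices, growing $k$, and 3PL ability distributions with atoms remain to be studied.

## A Appendix

### A.1 Number of Quantized Item Matrices

We prove Lemma 2, using two known facts.

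- For a list of vectors spanning $\mathbb R^{k+1}$, the signs of all $(k+1)\times(k+1)$ determinants determine which sign vectors linear functionals take on the list [3, Chapters 3–4].
- Any $q\ge r$ real polynomials of degree at most $D$ in $r$ variables take at most $(8eDq/r)^r$ sign patterns in $\{-,0,+\}^q$ (see [22] and [1, Section 5]).

Let $z_l=\sigma^{-1}(l/L)$ for $0<l<L$. Associate with $V$ the list of all vectors $(a_j,d_j-z_l)$, followed by the standard basis of $\mathbb R^{k+1}$. Call two item matrices equivalent if they have the same determinant signs and the same values $\lfloor Lc_j\rfloor$. Let $\mathcal B$ contain one matrix from each class.

Apply the second fact with $q=(mL+k+1)^{k+1}$, $r=(k+1)m$ and $D=k+1$, and multiply by $(L+1)^m$ for the guessing probabilities. This gives $\ln|\mathcal B|\le C_k\,m\ln(mL)$.

Let $V'$ represent $V$, and fix $w$. By the first fact, some functional takes the same signs on the list of $V'$ as $(w,1)$ takes on the list of $V$. Its last coordinate is positive, so we may write it as $(w',1)$. Then $\sigma(a_j\cdot w+d_j)$ and $\sigma(a_j'\cdot w'+d_j')$ differ by at most $1/L$, and so do $c_j$ and $c_j'$. The probabilities thus differ by at most $2/L$. ∎

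### A.2 Recovering Parameters from Probabilities

We prove Lemma 4. For $c<1$, put $\alpha=1/(1-c)$ and $b=d+\ln\alpha$. Then

$$y(w,v):=\frac1{1-p(w,v)}=\alpha+e^{a\cdot w+b}.\tag{12}$$

In the 2PL, $\alpha=1$. Only small differences in $p$ need consideration below. For these, $c<1$, and differences in $p$ and in $y$ are comparable.

We use the classical zero count for exponential sums (see [4, Chapter 3]). A nonzero function $\sum_lq_l(x)e^{\beta_lx}$, with real polynomials $q_l$ and distinct real $\beta_l$, has fewer than $\sum_l(1+\deg q_l)$ real zeros.

**The template.** We fix finitely many points in the supports of $\mu$ and $\nu$. In the 2PL, take $k+1$ affinely independent abilities, and $k$ items with independent slopes.

In the 3PL, take $2k$ items with slopes $a^1,\dots,a^k,ta^1,\dots,ta^k$, where the $a^l$ are independent and $t>1$ is close to $1$. Around an interior point $w^0$ of the support of $\mu$, use coordinates $x_l=a^l\cdot(w-w^0)$. For small $\zeta>0$, the template abilities are:

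- a *cross* centered at $w^0$, whose $l$th arm has $x_l\in\{-\zeta,0,\zeta,2\zeta\}$ and all other coordinates zero;
- a *guard*, with all coordinates equal to $-2\zeta$.

We claim that for some $\eta>0$ the following hold.

**(A)** If the items $v_j$ are within $\eta$ of the template items, and $w^*\in\mathcal W$, then for every $w$,
$$\min(1,\|w-w^*\|)\le C\max_j|p(w,v_j)-p(w^*,v_j)|.$$

**(B)** If the abilities $w_i$ are within $\eta$ of the template abilities, and $v^*\in\mathcal V$, then for every $v$,
$$\min(1,\|v-v^*\|)\le C\max_i|p(w_i,v)-p(w_i,v^*)|.$$

**(C)** Suppose a tuple $(w_i^*,v_j^*)$ is within $\eta$ of the template, and an arbitrary tuple $(w_i,v_j)$ reproduces all its probabilities within $\tau\le\eta$. Then a rescaling of the second tuple is within $C\tau$ of the first.

**Proof of (A).** By (12), $a_j\cdot w+b_j=\ln(y(w,v_j)-\alpha_j)$. The argument of the logarithm is bounded away from zero at $w^*$. The first $k$ slopes are uniformly independent, so we can solve for $w$ in a Lipschitz manner.

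**Proof of (B).** In the 2PL, take logarithms in the same way and use affine independence.

In the 3PL, suppose the claim fails. Then there is a sequence along which the $w_i$ tend to the template, $v^*\to v^0\in\mathcal V$, and the largest probability difference is $o(\min(1,\|v-v^*\|))$.

The slope of $v^0$ is nonzero along some arm. On that arm, some point has a smaller limiting value of $y$ than the center. Since $\alpha$ is below every value of $y(\cdot,v)$, the function $a\cdot w+b$ is bounded below at the center. It is bounded above on the whole cross, whose convex hull contains the center in its interior. Thus $(\alpha,a,b)$ stays bounded.

Let $v^1$ be a limit point of $v$. On the chosen arm, $y(\cdot,v^1)-y(\cdot,v^0)$ is a sum of at most three exponentials with four zeros, so it vanishes identically. As $y(\cdot,v^0)$ is nonconstant there, $\alpha^1=\alpha^0$. Taking logarithms on the cross gives $v^1=v^0$.

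Hence $v-v^*\to0$. The normalized differences have a limit point $(\dot\alpha,\dot a,\dot b)\ne0$ satisfying

$$\dot\alpha+e^{a^0\cdot w+b^0}(\dot a\cdot w+\dot b)=0$$

on the cross. The zero count on the chosen arm gives $\dot\alpha=0$. Then $\dot a=0$ and $\dot b=0$, a contradiction.

**Proof of (C).** We first show that $|\alpha_j-\alpha_j^*|\le C\tau$, which is trivial in the 2PL.

In the 3PL, let $M(\alpha,y)$ be the matrix whose rows are indexed by the cross, and whose columns are the all-ones vector and the $2k$ vectors $(\ln(y_{ij}-\alpha_j))_i$. Let $\Phi(\alpha,y)$ list its minors of order $k+2$. By (12), $\Phi=0$ for every parameter tuple.

Let $(\alpha^0,y^0)$ be the template values. Each $\alpha_j$ lies between $1$ and the guard's value of $y$. For small $\eta$, this confines $\alpha$ to a compact set on which every $y_{ij}^0-\alpha_j$, for $i$ in the cross, is bounded away from zero. There $\Phi$ is smooth, and it has two further properties.

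*The only zero of $\Phi(\cdot,y^0)$ is $\alpha^0$.* Up to additive constants, the two columns of direction $l$ are

$$\ln(e^{x_l}+\kappa)\quad\text{and}\quad\ln(e^{tx_l}+\kappa'),$$

where $\kappa,\kappa'$ are positive multiples of the corresponding $\alpha_j^0-\alpha_j$. After subtracting their values at the center, both columns are nonzero and supported on arm $l$. Rank at most $k+1$ therefore forces them to be proportional, for every $l$.

So for some $\lambda$, the function $\ln(e^{tx}+\kappa')-\lambda\ln(e^x+\kappa)$ takes the same value at four points. By Rolle's theorem,

$$t(1+\kappa e^{-x})-\lambda(1+\kappa'e^{-tx})$$

has three zeros. It must vanish identically, which gives $\lambda=t$ and $\kappa=\kappa'=0$.

*The derivative of $\Phi(\cdot,y^0)$ at $\alpha^0$ is injective.* At this point $M$ has rank $k+1$, and its range is the affine functions on the cross. The minors have zero derivative in a direction $\dot M$ only if $\dot M$ maps the kernel of $M$ into its range.

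The column of $ta^l$, minus $t$ times the column of $a^l$, is constant. Hence $\dot\kappa'e^{-tx}-t\dot\kappa e^{-x}$ must agree with an affine function at the four points of arm $l$. The zero count gives $\dot\kappa=\dot\kappa'=0$.

By the first property and compactness, both $\alpha$ and $\alpha^*$ are close to $\alpha^0$ when $\eta$ is small. By the second,

$$\|\alpha-\alpha^*\|\le C\|\Phi(\alpha,y^*)-\Phi(\alpha^*,y^*)\|=C\|\Phi(\alpha,y^*)-\Phi(\alpha,y)\|\le C\tau.$$

In both models, (12) now shows that every predictor $a_j\cdot w_i+b_j$ is within $C\tau$ of its starred value. Take the first $k$ items, and $k+1$ persons that are affinely independent in the template. The differences between these persons' predictors form a nonsingular $k\times k$ matrix, so the $k$ fitted slopes are independent.

Rescale so that these $k$ items have exactly their starred $a$ and $b$. Solving linear equations puts all the abilities, and then all the items, within $C\tau$ of their starred values. This proves (C).

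**Averaging over anchors.** By weak convergence, for large $n,m$, each template point has a fixed positive fraction of the true persons or items within $\eta/2$ of it. Choose one index uniformly and independently from each such group, and call the chosen indices *anchors*. Applying (A) and (B) to the true anchors, squaring, and taking expectations proves parts 1 and 2.

For part 3, let $E_{ij}=p(W_i,V_j)-p_{ij}^*$, and let $\bar E^2$ be the mean of the $E_{ij}^2$. We may assume that $\bar E$ is small, since the left side of part 3 is at most $2$. Taking expectations shows that some choice of anchors satisfies

$$\sum_{i,j\text{ anchors}}E_{ij}^2+\frac1n\sum_{j\text{ anchor}}\sum_iE_{ij}^2+\frac1m\sum_{i\text{ anchor}}\sum_jE_{ij}^2\le C\bar E^2.\tag{13}$$

By (C), a rescaling puts the fitted anchors within $C\bar E$ of their true values, and hence within $\eta$ of the template. For any person $i$ and any anchor item $j$,

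$$|p(W_i,V_j)-p(W_i^*,V_j)|\le|E_{ij}|+C\bar E.$$

Applying (A) to the fitted anchor items, and likewise (B) to the fitted anchor persons, gives

$$\psi(W_i-W_i^*)\le C\Big(\bar E^2+\sum_{j\text{ anchor}}E_{ij}^2\Big),\qquad\psi(V_j-V_j^*)\le C\Big(\bar E^2+\sum_{i\text{ anchor}}E_{ij}^2\Big).$$

Averaging over $i$ and $j$, and using (13), proves part 3. ∎
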